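\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage{thm-restate}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\DeclarePairedDelimiter{\bra}{\langle}{\rvert}
\DeclarePairedDelimiter{\ket}{\lvert}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathbbm{1}}
\newcommand{\lift}[1]{\overline{#1}}
\newcommand{\bigO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Online Shadow Tomography by Leaving One Copy Out}
\author{Claude}
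\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Online Shadow Tomography} asks us to estimate $\Tr(A^{(1)}\rho),\ldots,\Tr(A^{(m)}\rho)$ to within $\pm\eps$ from copies of an unknown $d$-dimensional state $\rho$, where each observable may depend on the earlier estimates. Chen, O'Donnell, Pelecanos, and Wright recently obtained the rates $\bigO(\log(m)\sqrt{\log d}/\eps^3)$ and $\bigO(\sqrt m/\eps^2)$, by analyzing two protocols with the quantum Efron--Stein decomposition. We give one short proof of both rates. Our protocol makes one measurement per observable and has the slightly sharper sample complexity
\[
\bigO\Bigl(\frac{\sqrt{k}\,\log(2m/k)}{\eps^2}\Bigr)\qquad\text{for}\qquad k=\min\bigl\{m,\ \Theta(\log(d)/\eps^2)\bigr\}\,.
\]
The proof compares the protocol with a run that never touches the first copy. The two runs end in nearby states by the Pythagorean theorem, and the untouched copy still gives every observable its true expectation.
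\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the online form of Aaronson's \emph{Shadow Tomography} problem~\cite{Aar20,AR19}.

\begin{definition}[Online Shadow Tomography]
Let $d\ge2$, $m\ge1$, and $0<\eps\le1$. A protocol holds $n$ copies of an unknown state $\rho$ on $\mathbb{C}^d$. In each round $t=1,\ldots,m$, an adversary who has seen all earlier answers names an observable $0\preceq A^{(t)}\preceq\Id$, and the protocol returns a number $\widehat\mu^{(t)}$. The protocol \emph{succeeds} if
\[
|\widehat\mu^{(t)}-\Tr(A^{(t)}\rho)|\le\eps\qquad\text{for all } t\,.
\]
\end{definition}

\noindent Chen, O'Donnell, Pelecanos, and Wright~\cite[Theorems 1.2 and 1.3]{COPW26} proved that success probability $9/10$ can be achieved with either of
\begin{equation}\label{eq:rates}
n=\bigO\Bigl(\frac{\sqrt K\log(m+K)}{\eps^2}\Bigr)\quad\text{for}\quad K=\Theta(\log(d)/\eps^2)\,,\qquad\text{and}\qquad n=\bigO\Bigl(\frac{\sqrt m}{\eps^2}\Bigr)\,.
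\end{equation}
Their proof assigns an energy to the post-measurement state, and uses a decomposition indexed by subsets of the copies to show that wrong answers require high energy. Each rate then needs its own protocol and its own bound on the growth of the energy. The first uses blockwise operator inequalities and a tail estimate for logistic threshold tests, and the second uses Fourier analysis of a noise kernel.

We show that none of these steps is needed, and that both rates come from a single argument.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $K=\lfloor64\ln(d)/\eps^2\rfloor+1$ and $k=\min\{m,K\}$. Online Shadow Tomography can be solved with success probability at least $9/10$ whenever
\[
n\ \ge\ \frac{360\,\sqrt k\,\ln(9m/k)}{\eps^2}\,.
\]
\end{restatable}

\noindent The quantity $\sqrt k\ln(9m/k)$ is at most $\sqrt K\ln(9m)$, which gives the first rate in Eq.~\eqref{eq:rates}. It also equals $2\sqrt k\ln(3\sqrt{m/k})\le6\sqrt m$, which gives the second. The theorem improves on both when $m/K\to\infty$ and $m=K^{1+o(1)}$, but our main interest is in the proof. It consists of four short lemmas. The only outside result it uses is the Golden--Thompson inequality, in the usual mistake bound for matrix multiplicative weights.

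\subsection{Related work}

\paragraph{Adaptive Data Analysis.} For diagonal states and observables, the problem is the Adaptive Data Analysis problem of Dwork et~al.~\cite{DFH15}, and Eq.~\eqref{eq:rates} parallels the bounds of Bassily et~al.~\cite{BNS21}. Our proof follows the classical principle that an algorithm which is insensitive to any one sample generalizes in expectation~\cite{BE02}. Applying this principle to one inaccurate query picked from the transcript is the \emph{monitor} argument of~\cite{BNS21}, and leave-one-out stability for adaptive queries was developed by Feldman--Steinke~\cite{FS18}. The outer form of our protocol is the private multiplicative weights mechanism of Hardt--Rothblum~\cite{HR10}. Bounded noise was used to save logarithmic factors by Dagan--Kur~\cite{DK22}. Recently, Gribelyuk et~al.~\cite{GLL26} improved the classical dependence on $\eps$, at the cost of polylogarithmic factors; we do not obtain a quantum version of their result.

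\paragraph{Shadow Tomography.} The online problem was first studied by Aaronson--Rothblum~\cite{AR19}, and B\u{a}descu--O'Donnell~\cite{BO24} solved it with $\widetilde{\bigO}(\log^2(m)\log(d)/\eps^4)$ copies. When the observables are known in advance, Sinha~\cite{Sin25} obtained $\bigO(\sqrt m\log(m)/\eps^2)$, and dimension-free bounds polylogarithmic in $m$ are now available~\cite{JHL26,GPS26,Li26}. Those results do not cover adaptively chosen observables.

The closest work to ours is~\cite{COPW26}, which contains the only earlier proof of Eq.~\eqref{eq:rates} that we know. We keep several of its ideas: measuring compactly supported, cosine-shaped functions of an averaged observable; cutting the tree of histories at the first bad outcome; and charging the cost of a measurement to the probability that it triggers an update. We use none of its lemmas.

\paragraph{Fisher information.} The identity behind Lemma~\ref{lem:stable} is familiar in quantum metrology. If a family of Kraus operators satisfies $\sum_y M_y^\dagger\dot M_y=0$, then Fisher information grows only linearly in the number of channel uses. This is due to Fujiwara--Imai~\cite{FI08} for parallel uses and to Demkowicz-Dobrza\'nski--Maccone~\cite{DM14} for adaptive ones; see also the recursion in~\cite{KGAD23}. Our contribution is to apply the identity with \emph{the weight of one copy} as the parameter, and to choose a measurement for which this yields both rates at once.

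\section{Technical overview}

\subsection{Basic terminology}

For a single-copy observable $A$, we write $A_j$ for $A$ acting on the $j$-th copy. As in~\cite{COPW26}, the average $\lift A=\frac1n\sum_jA_j$ is called the \emph{lift} of $A$. We fix a purification $\ket\psi$ of $\rho$ and regard each purifying register as part of its copy; all observables and measurements act trivially on these registers. Post-measurement vectors are left unnormalized, so that their squared norms are probabilities.

\subsection{Leaving one copy out}

Our protocol measures a rounded version of $\lift A$. The rounding error is bounded, so a bad outcome leaves a state on which $\lift A$ differs from $\Tr(A\rho)$ by $\Omega(\eps)$, in a direction determined by the outcome. The copies are treated symmetrically, so the expectation of $A_1$ has the same bias. In a run that omits the first copy from every average, however, $A_1$ has no bias, no matter how $A$ was chosen. The probability of a bad outcome is therefore at most $\bigO(1/\eps)$ times the distance between the two runs.

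\subsection{Controlling the distance between the runs}

We move the weight of the first copy continuously from $0$ to $1$. Each round contributes one term to the derivative of the final state. Within a round, the Kraus operators are real and diagonal in a basis that does not depend on the weight, and this makes the terms from different rounds \emph{orthogonal}. Plain rounding at scale $\eps$ gives $m$ terms of norm $\bigO(1/(n\eps))$, and hence the rate $\sqrt m/\eps^2$.

To do better, we round relative to the prediction of an online learner, which needs at most $k$ corrections. We arrange that a round contributes squared norm $\bigO(\lambda/(n\eps))^2\cdot(q+k/m)$, where $q$ is its probability of causing a correction and $\lambda=\bigO(\log(2m/k))$. The factors $q+k/m$ sum to at most $2k$, so $\sqrt m$ is replaced by $\lambda\sqrt k$.

\section{Soft rounding}\label{sec:rounding}

We describe a randomized rounding of $x\in\mathbb R$ by a real unit vector $v(x)=\sum_{y\in\mathbb Z}v_y(x)\,e_y$, where $(e_y)$ is an orthonormal basis and $v_y(x)^2$ is the probability of the outcome $y$. Given $1\le k\le m$, define $\lambda>0$ and the increasing bijection $\theta:[0,1]\to[0,\pi/2]$ by
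\[
\sinh\lambda=\sqrt{m/k}\,,\qquad\theta(u)\triangleq\frac\pi2\cdot\frac{\sinh(\lambda u)}{\sinh\lambda}\,.
\]
Since $e^\lambda=\sqrt{m/k}+\sqrt{m/k+1}\le3\sqrt{m/k}$, we have $\lambda\le\frac12\ln(9m/k)$.

\begin{definition}[Soft rounding]
For $|x|\le2$, let $v(x)\triangleq e_0$. For $x=\pm(2+j+u)$, with $j\ge0$ an integer and $u\in[0,1]$, let
\[
v(x)\triangleq\cos\theta(u)\,e_{\pm j}+\sin\theta(u)\,e_{\pm(j+1)}\,.
\]
\end{definition}

\noindent Thus $v$ rests at $e_0$ on $[-2,2]$, and then rotates from each basis vector to the next. It is continuous, and smooth on each closed interval between consecutive integers. The coordinate $v_y$ vanishes outside the interval $I_y$, where
\begin{equation}\label{eq:intervals}
I_0\triangleq[-3,3]\,,\qquad I_y\triangleq[y+1,\,y+3]\quad\text{and}\quad I_{-y}\triangleq-I_y\quad\text{for } y\ge1\,.
\end{equation}
The angle $\theta$ is chosen so that $v$ moves slowly wherever a nonzero outcome is unlikely.

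\begin{lemma}\label{lem:speed}
For every $x\notin\mathbb Z$,
\[
\sum_yv_y'(x)^2\le\Bigl(\frac{\pi\lambda}2\Bigr)^2\Bigl(\sum_{y\ne0}v_y(x)^2+\frac km\Bigr)\,.
\]
\end{lemma}

\begin{proof}
The left side is $0$ if $|x|<2$. If $x=\pm(2+j+u)$, it equals
\[
\theta'(u)^2=\lambda^2\Bigl(\theta(u)^2+\frac{\pi^2}4\cdot\frac km\Bigr)\le\Bigl(\frac{\pi\lambda}2\Bigr)^2\Bigl(\sin^2\theta(u)+\frac km\Bigr)\,,
\]
using $\cosh^2=\sinh^2+1$ and then $\theta\le\frac\pi2\sin\theta$ on $[0,\pi/2]$. Finally, $\sin\theta(u)$ is the coordinate of $v(x)$ at the nonzero index $\pm(j+1)$.
\end{proof}

\section{Both rates at once}

We now prove the main result, whose statement we recall.

\mainthm*

\subsection{Description of protocol}

Set $\gamma\triangleq\eps/4$ and $Y\triangleq\{y\in\mathbb Z:|y|\le1/\gamma\}$. For $0\preceq A\preceq\Id$ and $\nu\in[0,1]$, the spectrum of $(\lift A-\nu\Id)/\gamma$ lies in $[-1/\gamma,1/\gamma]$. On this interval $\sum_{y\in Y}v_y^2=1$, by Eq.~\eqref{eq:intervals}, so the measurement in Algorithm~\ref{alg:main} is valid.

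\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{\textsc{PredictAndRound}}\label{alg:main}
$H\gets0$\;
\For{$t=1,\ldots,m$}{
Receive $A=A^{(t)}$ and predict $\nu\gets\Tr(A\rho_H)$, where $\rho_H\triangleq e^H/\Tr(e^H)$.\;
Measure the $n$ copies with Kraus operators $v_y\bigl((\lift A-\nu\Id)/\gamma\bigr)$, $y\in Y$, and let $y$ be the outcome.\;
Output $\widehat\mu^{(t)}\gets\nu+\gamma y$.\;
$H\gets H+\frac\gamma2\sgn(y)A$, where $\sgn(0)=0$.\;
}
\end{algorithm}

\begin{definition}[Good and bad outcomes]
In a round with observable $A$ and prediction $\nu$, let $z\triangleq(\Tr(A\rho)-\nu)/\gamma$. An outcome $y$ is \emph{good} if $z$ is within distance $1$ of $I_y$, and \emph{bad} otherwise.
\end{definition}

\noindent The next lemma is deterministic. Its second part is the standard mistake bound for online learning of states~\cite{ACH18}, which we prove for completeness.

\begin{lemma}\label{lem:good}
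As long as all outcomes are good, every answer has error at most $\eps$, and at most $K-1$ outcomes are nonzero.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:intervals}, a good outcome satisfies $|z-y|\le4$, so the error is $\gamma|z-y|\le\eps$. If it is nonzero, it also satisfies $\sgn(y)z\ge1$. Writing $B=\sgn(y)A$, this says that $\Tr(B\rho)-\Tr(B\rho_H)\ge\gamma$.

The potential $\Phi(H)\triangleq\ln\Tr(e^H)-\Tr(H\rho)$ starts at $\ln d$. It is nonnegative, since the largest eigenvalue of $H$ lies between $\Tr(H\rho)$ and $\ln\Tr(e^H)$. The Golden--Thompson inequality~\cite{Gol65,Tho65} states that $\Tr(e^{H+G})\le\Tr(e^He^G)$ for Hermitian $H,G$. Together with $e^a\le1+a+a^2$ for $|a|\le1$ and $\ln(1+a)\le a$, it gives
\[
\Phi\bigl(H+\tfrac\gamma2B\bigr)-\Phi(H)\le\ln\Tr\bigl(\rho_He^{\gamma B/2}\bigr)-\frac\gamma2\Tr(B\rho)\le\frac\gamma2\bigl(\Tr(B\rho_H)-\Tr(B\rho)\bigr)+\frac{\gamma^2}4\le-\frac{\gamma^2}4\,.
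\]
So the number of nonzero outcomes is at most $4\ln(d)/\gamma^2<K$.
\end{proof}

\subsection{Bad outcomes are rare}

Fix $\rho$ and the adversary. After conditioning on its coins, the adversary is a function from sequences of answers to observables; we extend it arbitrarily to sequences that never occur. A history $h$ of outcomes then determines the next observable $A^{(h)}$, the next prediction $\nu^{(h)}$, and which of the next outcomes are bad.

Arrange the histories in a finite tree rooted at the empty history $\emptyset$. A history $h$ is a leaf if it has length $m$ or its last outcome is bad, and in the latter case we call it a \emph{bad leaf}. Otherwise it has the children $hy$ for $y\in Y$. Only the last outcome on a path can be bad, so Lemma~\ref{lem:good} shows that
\begin{equation}\label{eq:paths}
\text{every root-to-leaf path has at most $m$ outcomes, of which at most $k$ are nonzero.}
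\end{equation}

We keep this tree and its labels $A^{(h)},\nu^{(h)}$ fixed, and give the first copy a weight $s\in[0,1]$. At an inner node $h$, writing $A=A^{(h)}$, let
\[
M^{(h)}_y(s)\triangleq v_y\Bigl(\frac1\gamma\Bigl(\frac{sA_1+A_2+\cdots+A_n}n-\nu^{(h)}\Id\Bigr)\Bigr)\,.
\]
The weighted average still has spectrum in $[0,1]$, so $\sum_{y\in Y}M_y^{(h)}(s)^2=\Id$. Define
\[
\ket{\psi_\emptyset(s)}\triangleq\ket\psi^{\otimes n}\,,\qquad\ket{\psi_{hy}(s)}\triangleq M_y^{(h)}(s)\ket{\psi_h(s)}\,,\qquad\ket{\Psi(s)}\triangleq\bigoplus_{\text{leaves }\ell}\ket{\psi_\ell(s)}\,.
\]
For each $s$, these measurements generate a random root-to-leaf path, which visits $h$ with probability $\norm{\psi_h(s)}^2$. In particular, $\ket{\Psi(s)}$ is a unit vector. The case $s=1$ is Algorithm~\ref{alg:main}, stopped at its first bad outcome. The case $s=0$ leaves out the first copy.

\begin{lemma}\label{lem:transfer}
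The probability $p$ that Algorithm~\ref{alg:main} has a bad outcome satisfies $\gamma p\le2\norm{\Psi(1)-\Psi(0)}$.
\end{lemma}

\begin{proof}
Let $\ell=hy$ be a bad leaf, and let $A,\nu,z$ belong to its last round. The interval $I_y$ lies entirely above $z+1$ or entirely below $z-1$. Hence there is a sign $\sigma$ with $\sigma(x-z)>1$ for all $x\in I_y$. Consider the single-copy observable
\[
X=X^{(\ell)}\triangleq\sigma\bigl(A-\Tr(A\rho)\Id\bigr)\,,
\]
which has $\norm X_{\sf op}\le1$ and $\bra\psi X\ket\psi=0$.

At $s=0$, no Kraus operator acts on the first copy. Thus $\ket{\psi_\ell(0)}$ is the tensor product of $\ket\psi$ with a vector on the other copies, and
\begin{equation}\label{eq:zero}
\bra{\psi_\ell(0)}X_1\ket{\psi_\ell(0)}=0\,.
\end{equation}

At $s=1$, the last Kraus operator places $\ket{\psi_\ell(1)}$ in the span of the eigenvectors of $\lift A$ with eigenvalues $\nu+\gamma x$, $x\in I_y$. On these, $\lift X$ has eigenvalue $\sigma\gamma(x-z)>\gamma$. Moreover, every Kraus operator commutes with permutations of the copies, so $\ket{\psi_\ell(1)}$ is permutation invariant. Therefore
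\begin{equation}\label{eq:one}
\bra{\psi_\ell(1)}X_1\ket{\psi_\ell(1)}=\bra{\psi_\ell(1)}\lift X\ket{\psi_\ell(1)}\ge\gamma\norm{\psi_\ell(1)}^2\,.
\end{equation}

Let $W$ be block diagonal, with block $X_1^{(\ell)}$ at each bad leaf $\ell$ and block $0$ at the other leaves. Then $\norm W_{\sf op}\le1$, and summing Eqs.~\eqref{eq:zero} and~\eqref{eq:one} over the bad leaves gives
\begin{equation}\label{eq:witness}
\gamma p\le\bra{\Psi(1)}W\ket{\Psi(1)}-\bra{\Psi(0)}W\ket{\Psi(0)}\,.
\end{equation}
Both vectors have norm $1$, so the right side is at most $2\norm{\Psi(1)-\Psi(0)}$.
\end{proof}

\noindent It remains to see that the two runs are close.

\begin{lemma}\label{lem:stable}
$\displaystyle\norm{\Psi(1)-\Psi(0)}\le c\sqrt{2k}$, where $\displaystyle c\triangleq\frac{\pi\lambda}{2n\gamma}$.
\end{lemma}

\noindent We prove this in Section~\ref{sec:stable}, after deducing the theorem.

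\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:good}, Algorithm~\ref{alg:main} succeeds unless it has a bad outcome. By Lemmas~\ref{lem:transfer} and~\ref{lem:stable}, with $\gamma=\eps/4$ and $\lambda\le\frac12\ln(9m/k)$, this happens with probability
\[
p\le\frac{\pi\lambda\sqrt{2k}}{n\gamma^2}\le\frac{8\sqrt2\,\pi\sqrt k\ln(9m/k)}{n\eps^2}\le\frac{8\sqrt2\,\pi}{360}<\frac1{10}\,.\qedhere
\]
\end{proof}

\begin{remark}
For the rate $\bigO(\sqrt m/\eps^2)$ alone, one can take $k=m$ and always predict $\nu=0$. Then Eq.~\eqref{eq:paths} is trivial, and neither $H$ nor Golden--Thompson is needed.
\end{remark}

\begin{remark}
Write $\Delta=\norm{\Psi(1)-\Psi(0)}$. The operator $W$ sees only the bad leaves, where $\Psi(1)$ has norm $\sqrt p$ and $\Psi(0)$ has norm at most $\sqrt p+\Delta$. So Eq.~\eqref{eq:witness} also gives $\gamma p\le\Delta(2\sqrt p+\Delta)$, and hence $p\le9\Delta^2/\gamma^2$. Failure probability $\delta$ therefore costs a factor $\bigO(1/\sqrt\delta)$ in $n$.
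\end{remark}

\subsection{The influence of one copy: Proof of Lemma~\ref{lem:stable}}\label{sec:stable}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Fix an inner node $h$ and write $M_y=M^{(h)}_y(s)$. In a product eigenbasis of $A^{(h)}$, which does not depend on $s$, every $M_y$ is diagonal. Its entries are the real numbers $v_y(x(s))$, where
\[
x(s)=\frac1\gamma\Bigl(\frac{sa_1+a_2+\cdots+a_n}n-\nu^{(h)}\Bigr)
\]
and $a_1,\ldots,a_n\in[0,1]$ are eigenvalues of $A^{(h)}$. Each $x(s)$ is affine with slope in $[0,1/(n\gamma)]$, so it is either constant or an integer for only finitely many $s$. As the tree is finite, all of our operators and vectors are continuous and piecewise smooth in $s$, with finitely many pieces. We work inside one piece and denote $\mathrm d/\mathrm ds$ by a dot.

We have
\begin{equation}\label{eq:three}
\sum_yM_y^2=\Id\,,\qquad\sum_yM_y\dot M_y=0\,,\qquad\sum_y\dot M_y^2\preceq c^2\Bigl(\sum_{y\ne0}M_y^2+\frac km\Id\Bigr)\,.
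\end{equation}
The second relation follows by differentiating the first, because the diagonal matrices $M_y$ and $\dot M_y$ commute. The third is Lemma~\ref{lem:speed} and the chain rule, applied to each diagonal entry.

By the product rule, $\ket{\dot\psi_{hy}}=M_y\ket{\dot\psi_h}+\dot M_y\ket{\psi_h}$. Take squared norms and sum over $y$. The cross term is $2\operatorname{Re}\bra{\dot\psi_h}\sum_yM_y\dot M_y\ket{\psi_h}=0$, so Eq.~\eqref{eq:three} gives
\[
\sum_y\norm{\dot\psi_{hy}}^2-\norm{\dot\psi_h}^2=\sum_y\norm{\dot M_y\psi_h}^2\le c^2\Bigl(\sum_{y\ne0}\norm{\psi_{hy}}^2+\frac km\norm{\psi_h}^2\Bigr)\,.
\]
Now sum over all inner nodes $h$. The left side telescopes to $\norm{\dot\Psi}^2$, since $\dot\psi_\emptyset=0$. On the right, $\sum_h\sum_{y\ne0}\norm{\psi_{hy}}^2$ is the expected number of nonzero outcomes on the random path with weight $s$, and $\sum_h\norm{\psi_h}^2$ is the expected length of that path. Eq.~\eqref{eq:paths} holds for every path in the tree, so regardless of $s$,
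\[
\norm{\dot\Psi(s)}^2\le c^2\Bigl(k+\frac km\cdot m\Bigr)=2kc^2\,.
\]
Hence $\norm{\Psi(1)-\Psi(0)}\le\int_0^1\norm{\dot\Psi(s)}\,\mathrm ds\le c\sqrt{2k}$.
\end{proof}

\end{document}
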